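# A Chord Proof of the Bregman Distance Estimates for Non-convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Grasmair's error estimates for Tikhonov regularization with non-convex regularization terms. The assumptions are a quasi-triangle inequality for the similarity term and a variational inequality with concave index function. Replacing the index function by a single chord yields both estimates and an a priori convergence rate from one line of computation. The estimates hold for every minimizer in the set where the variational inequality is assumed. Under the usual semi-continuity and compactness conditions, all minimizers lie in this set once $\alpha$ and $\delta/\alpha$ are small, provided the inequality is assumed near every $\mathcal R$-minimizing solution. Compared with the original formulation, we make these restrictions explicit, correct a constant in the conjugate function, and restrict the constant in the parameter choice. Counterexamples show that none of these changes can be omitted.

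AMS classification scheme numbers: 65J20; 47A52

Keywords: Tikhonov regularization, non-convex regularization, variational inequality, Bregman distance, convergence rates.

## 1. Introduction

A convergence rate describes how fast the regularized solutions of an ill-posed equation $F(x)=y^\dagger$ approach a true solution $x^\dagger$ as the data improve. For quadratic Tikhonov regularization on Hilbert spaces, such rates are classically obtained from range conditions [3]. For convex regularization terms on Banach spaces, Burger and Osher [2] measured the error by the Bregman distance. Hofmann, Kaltenbacher, Pöschl and Scherzer [8] then replaced the range condition by a variational inequality, and Boţ and Hofmann [1] admitted general index functions in that inequality.

Grasmair [6] extended this theory to functionals $\mathcal S(F(x),y)+\alpha\mathcal R(x)$ in which $\mathcal R$ need not be convex and $\mathcal S$ satisfies a quasi-triangle inequality with a constant $s$. He assumes that, near $x^\dagger$,
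$$\beta D^w(x^\dagger;x)\le \mathcal R(x)-\mathcal R(x^\dagger)+\Phi\bigl(\mathcal S(F(x),y^\dagger)\bigr),$$
where $D^w$ is a generalized Bregman distance and $\Phi$ is concave. His main theorem bounds the error of a regularized solution $x_\alpha^\delta$ at noise level $\delta$ by
$$\beta D^w(x^\dagger;x_\alpha^\delta)\le \frac{\delta}{\alpha}+\Phi(s\delta)+\frac{\Psi(\alpha)}{\alpha}. \tag{1}$$
Here $\Psi$ is a convex conjugate built from $\Phi^{-1}$. The last term is absent if $\Phi$ has finite slope $\gamma$ at zero and $\alpha\le1/(\gamma s)$. The proof uses the sub-additivity of $\Phi$, then treats the two cases separately, the second by Young's inequality and biconjugation. The rate $O(\Phi(s\delta))$ is deduced by a further argument involving the derivative of $\Psi$.

Two other approaches are available. The shortest argument we know is that of Werner and Hohage [11, Theorem 3.3]; see also [4] and [7, Theorem 4.2]. In the present notation it gives
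$$\beta D^w(x^\dagger;x_\alpha^\delta)\le \frac{2\delta}{\alpha}+\frac{\Psi(\alpha)}{\alpha}. \tag{2}$$
This is weaker than (1) when $\alpha<\delta/\Phi(s\delta)$, so it does not prove Grasmair's theorem. The rate is then obtained from biconjugation and a parameter choice involving a subdifferential. The second approach concerns powers of Banach space norms and an explicit parameter choice due to Hofmann and Mathé [9]. In Flemming's version [5, Theorem 6], one distinguishes small from large residuals and bounds the residual before estimating the error. This gives rates, but not (1).

In this paper we replace $\Phi$ by its chord from the origin to the one point at which it is evaluated. The error bound becomes linear in the noise level and the residual, and both cases of the theorem, as well as the rate, can be read off from it. The known proofs are not long, and the saving is correspondingly modest: one elementary inequality replaces sub-additivity, the convex duality, the bound on the residual, and the separate argument for the rate. The opening step, comparing the Tikhonov functional at $x_\alpha^\delta$ and $x^\dagger$, is common to all these works. The slope of the same chord appears in [5], where it serves to bound the residual. Our contribution is to insert it directly into the error estimate.

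The main result is Theorem 3.2, which proves [6, Theorem 3.3] with its constants. (We quote the preprint version of [6] throughout.) Read literally, that statement is false, and two corrections are needed.

* The function $\Psi$ must be the conjugate of $t\mapsto\Phi^{-1}(t)/s$, not of $t\mapsto\Phi^{-1}(st)$. The proof in [6] in fact works with the former, and the two agree for $s=1$.
* The minimizer must lie in the set where the variational inequality holds. In [6] this is inferred from the convergence of the method. It can fail unless $\alpha$ and $\delta/\alpha$ are small and the set covers all $\mathcal R$-minimizing solutions. We prove it under these conditions, which are unnecessary if the inequality holds globally.

Moreover, for general $\Phi$, the choice $\alpha\sim\delta/\Phi(s\delta)$ in [6, Corollary 3.4] cannot be taken with an arbitrary constant. Corollary 3.3 allows constants up to $1$.

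Section 2 recalls the generalized Bregman distance, Section 3 contains the proof, and Section 4 gives counterexamples showing that the corrections are needed.

## 2. Generalized Bregman Distances

We need only one notion from abstract convexity [6, 10]. Let $X$ be a set, $W$ a family of functions $X\to\mathbb R\cup\{\pm\infty\}$, and $\mathcal R\colon X\to[0,+\infty]$.

**Definition 2.1.** *Let $\mathcal R(x^\dagger)<\infty$. A function $w\in W$ with $w(x^\dagger)\in\mathbb R$ is a* $W$-subgradient *of $\mathcal R$ at $x^\dagger$ if*
$$\mathcal R(x)\ge\mathcal R(x^\dagger)+w(x)-w(x^\dagger)\qquad\text{for all }x\in X .$$
*The associated* Bregman distance *is*
$$D^w(x^\dagger;x):=\bigl(\mathcal R(x)-\mathcal R(x^\dagger)\bigr)-\bigl(w(x)-w(x^\dagger)\bigr),$$
*with the convention $\infty-\infty=+\infty$.*

If $W$ is the dual of a Banach space $X$ and $\mathcal R$ is convex, this is the usual Bregman distance. The existence of a $W$-subgradient implies the $W$-convexity at $x^\dagger$ that is required in [6].

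## 3. Convergence Rates

Let $X$ be a topological space, $Y$ a set, $F\colon\operatorname{Dom}F\subset X\to Y$, and $\mathcal S\colon Y\times Y\to[0,+\infty]$. We put $\mathcal S(F(x),y):=+\infty$ for $x\notin\operatorname{Dom}F$, and
$$\mathcal T_\alpha(x,y):=\mathcal S(F(x),y)+\alpha\mathcal R(x).$$
Let $x^\dagger$ be an *$\mathcal R$-minimizing solution*, that is, a minimizer of $\mathcal R$ among the solutions of $F(x)=y^\dagger$. The following conditions are contained in the standing assumptions of [6].

(A1) There is $s\ge1$ such that $\mathcal S(y_0,y_1)\le s\bigl(\mathcal S(y_0,y_2)+\mathcal S(y_2,y_1)\bigr)$ for all $y_0,y_1,y_2\in Y$.

(A2) The equality $\mathcal S(y_0,y_1)=0$ is equivalent to $y_0=y_1$.

(A3) The functionals $\mathcal R$ and $\mathcal S(F(\cdot),y^\dagger)$ are sequentially lower semi-continuous.

(A4) Every sequence on which $\mathcal T_1(\cdot,y^\dagger)$ is bounded has a convergent subsequence.

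**Definition 3.1.** *Let $w$ be a $W$-subgradient of $\mathcal R$ at $x^\dagger$, let $U$ be a neighbourhood of $x^\dagger$, let $0<\varepsilon\le\infty$, and set*
$$V:=\{x\in U\cap\operatorname{Dom}F:|\mathcal R(x)-\mathcal R(x^\dagger)|<\varepsilon\}.$$
*A* variational inequality *holds on $V$ if there are $\beta>0$ and a concave, continuous, strictly increasing function $\Phi\colon[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ such that*
$$\beta D^w(x^\dagger;x)\le\mathcal R(x)-\mathcal R(x^\dagger)+\Phi\bigl(\mathcal S(F(x),y^\dagger)\bigr)\qquad\text{for all }x\in V. \tag{3}$$
*It is called* global *if $U=X$ and $\varepsilon=\infty$.*

We write
$$\gamma:=\lim_{t\to0^+}\frac{\Phi(t)}{t}=\sup_{t>0}\frac{\Phi(t)}{t},\qquad \Psi(\alpha):=\sup_{t\ge0}\bigl(\alpha\Phi(st)-t\bigr).$$
The substitution $u=\Phi(st)$ shows that $\Psi$ is the conjugate of $u\mapsto\Phi^{-1}(u)/s$, extended by $+\infty$ outside the range of $\Phi$. The proof uses only the displayed formula.

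**Theorem 3.2.** *Assume (A1)–(A4) and a variational inequality on $V$. Let $\alpha,\delta>0$, let $\mathcal S(y^\dagger,y^\delta)\le\delta$ and $\mathcal S(y^\delta,y^\dagger)\le\delta$, and let $x_\alpha^\delta$ minimize $\mathcal T_\alpha(\cdot,y^\delta)$. If $x_\alpha^\delta\in V$, then the following hold.*

*(i) If $\alpha\le\delta/\Phi(s\delta)$, and in particular if $\gamma<\infty$ and $\alpha\le1/(\gamma s)$, then*
$$\beta D^w(x^\dagger;x_\alpha^\delta)\le\frac\delta\alpha+\Phi(s\delta). \tag{4}$$

*(ii) For all values of $\alpha$ and $\gamma$,*
$$\beta D^w(x^\dagger;x_\alpha^\delta)\le\frac\delta\alpha+\Phi(s\delta)+\frac{\Psi(\alpha)}\alpha. \tag{5}$$

*The condition $x_\alpha^\delta\in V$ always holds if the variational inequality is global. If $U$ is a neighbourhood of every $\mathcal R$-minimizing solution, for instance if $x^\dagger$ is the only one, then there is $\eta>0$ such that it holds whenever $\alpha\le\eta$ and $\delta\le\eta\alpha$.*

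*Proof.* Write $x:=x_\alpha^\delta$ and $r:=\mathcal S(F(x),y^\delta)$. Comparison with $x^\dagger$ and (A1) give
$$r+\alpha\mathcal R(x)\le\delta+\alpha\mathcal R(x^\dagger),\qquad \mathcal S(F(x),y^\dagger)\le s(\delta+r). \tag{6}$$
In particular, $r$ and $\mathcal R(x)$ are finite, so $x\in V$ in the global case.

Set $\kappa:=\Phi(s(\delta+r))/(\delta+r)$. A concave function lies above its chords, so
$$\kappa t\le\Phi(st)\qquad\text{for }0\le t\le\delta+r. \tag{7}$$
If $x\in V$, then inserting (6) into (3) yields
$$\beta D^w(x^\dagger;x)\le\frac{\delta-r}{\alpha}+\kappa(\delta+r)=\frac\delta\alpha+\kappa\delta+\Bigl(\kappa-\frac1\alpha\Bigr)r. \tag{8}$$
By (7) with $t=\delta$, we have $\kappa\delta\le\Phi(s\delta)$. If $\alpha\le\delta/\Phi(s\delta)$, this also says that $\kappa\le1/\alpha$, and (4) follows. The case $\alpha\le1/(\gamma s)$ is included because $\Phi(s\delta)\le\gamma s\delta$. By (7) with $t=r$, the last term of (8) is always at most $\Phi(sr)-r/\alpha\le\Psi(\alpha)/\alpha$, which gives (5).

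The existence of $\eta$ follows from the classical compactness argument (compare [3, 8]). If there were no such $\eta$, we could find minimizers $x_k\notin V$ with $\alpha_k\to0$ and $\delta_k/\alpha_k\to0$. Since $\mathcal R\ge0$, (6) gives $x_k\in\operatorname{Dom}F$,
$$\limsup_k\mathcal R(x_k)\le\mathcal R(x^\dagger),\qquad\text{and}\qquad\mathcal S(F(x_k),y^\dagger)\to0 .$$
By (A4) we may assume that $x_k\to\bar x$. Then (A3) and (A2) show that $F(\bar x)=y^\dagger$, and hence
$$\mathcal R(x^\dagger)\le\mathcal R(\bar x)\le\liminf_k\mathcal R(x_k)\le\limsup_k\mathcal R(x_k)\le\mathcal R(x^\dagger).$$
Thus $\mathcal R(x_k)\to\mathcal R(x^\dagger)$, and $\bar x$ is an $\mathcal R$-minimizing solution, so that $U$ is a neighbourhood of $\bar x$. Therefore $x_k\in V$ for large $k$, a contradiction. □

**Corollary 3.3.** *Assume (A1)–(A4) and a variational inequality in which $U$ is a neighbourhood of every $\mathcal R$-minimizing solution. Let $y^\delta$, $x_\alpha^\delta$ and $\eta$ be as in Theorem 3.2. Then the following hold for all sufficiently small $\delta$.*

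*(i) If $\gamma<\infty$ and $\alpha\le\min\{\eta,1/(\gamma s)\}$ is fixed, then*
$$\beta D^w(x^\dagger;x_\alpha^\delta)\le(1/\alpha+\gamma s)\,\delta .$$
*If the variational inequality is global, any fixed $\alpha\le1/(\gamma s)$ may be used.*

*(ii) If $\gamma=\infty$ and $c\,\delta/\Phi(s\delta)\le\alpha\le\delta/\Phi(s\delta)$ for a constant $0<c\le1$, then*
$$\beta D^w(x^\dagger;x_\alpha^\delta)\le(1+1/c)\,\Phi(s\delta).$$

*Proof.* In both cases $\delta/\alpha\to0$, and in the second $\alpha\to0$. Hence $x_\alpha^\delta\in V$ for small $\delta$, and the bounds follow from (4). □

**Remark 3.4.** Line (8) also contains the estimate (2), since its right-hand side equals $2\delta/\alpha+\Phi(s(\delta+r))-(\delta+r)/\alpha$.

**Example 3.5 (Metric regularization).** Let $\mathcal S=d^p$ for a metric $d$ and $p>1$, and let $\Phi(t)=at^{1/p}$ with $a>0$. Here Corollary 3.3(ii) extends to $c\,\delta/\Phi(s\delta)\le\alpha\le C\delta/\Phi(s\delta)$ with arbitrary constants $0<c\le C$. Indeed,
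$$\kappa=\frac{\Phi(s\delta)}{\delta}\Bigl(\frac{\delta}{\delta+r}\Bigr)^{1-1/p},$$
so the last term of (8) can be positive only if $r<C^{p/(p-1)}\delta$. It is then at most $C^{p/(p-1)}\Phi(s\delta)$. Writing $\delta=\sigma^p$, we recover the rate $O(\sigma)$ for $\alpha\sim\sigma^{p-1}$ from [6, Example 3.6].

## 4. Counterexamples on the Real Line

The following examples account for the differences between Section 3 and the statements in [6]. Unless stated otherwise, $X=Y=\mathbb R$, $F$ is the identity, $\mathcal S(y,z)=|y-z|$, $s=1$, $y^\delta=y^\dagger$, $\beta=1$, and $W=\{w\}$. In each case $F$ is continuous, $\mathcal S$ is a power of the Euclidean distance, $\mathcal R$ is non-negative and lower semi-continuous, and all sublevel sets of $\mathcal T_\alpha(\cdot,y)$ are compact. Thus all standing assumptions of [6] are met.

**Example 4.1 (The conjugate function).** Let $\mathcal S(y,z)=(y-z)^2$, $s=2$, $x^\dagger=1$, $\mathcal R(x)=x^2$, and $w(x)=-4|x-1|$. Then
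$$D^w(1;x)=x^2-1+4|x-1|\ge0,$$
and (3) holds globally with $\Phi(t)=4\sqrt t$. We have $x_\alpha^\delta=1-h$ with $h=\alpha/(1+\alpha)$. For $0<\alpha<1$ this gives
$$D^w(1;x_\alpha^\delta)=2h+h^2>\alpha .$$
The conjugate of $t\mapsto\Phi^{-1}(st)=t^2/4$ is $\alpha\mapsto\alpha^2$. With this function in place of $\Psi$, the right-hand side of (5) tends to $\alpha$ as $\delta\to0$. That version of (5) therefore fails for every $\alpha\in(0,1)$ and all small $\delta$.

**Example 4.2 (Several solutions).** Let $F(x)=\mathcal R(x)=x^2$, $x^\dagger=y^\dagger=1$, and $w(x)=2x$, so that $D^w(1;x)=(x-1)^2$. For $x>0$ we have $(x-1)^2\le|x^2-1|$, and so (3) holds with $U=(0,\infty)$ and $\Phi(t)=2t$. For every $\alpha\le1/2$, the point $-1$ minimizes $\mathcal T_\alpha(\cdot,1)$, and $D^w(1;-1)=4$. Hence (4) fails for small $\delta$. The assumption on the other $\mathcal R$-minimizing solutions cannot be omitted.

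**Example 4.3 (Smallness of $\alpha$).** Let $x^\dagger=0$ and $w(x)=-3|x|$, and let $\mathcal R=2$ on $U=(-1,1)$ and $\mathcal R=0$ elsewhere. Then $w$ is a subgradient, $D^w(0;x)=3|x|$ on $U$, and (3) holds with $\beta=1/3$ and $\Phi(t)=t$. For $\alpha=1=1/(\gamma s)$ the minimizers are $\pm1$, and $\beta D^w(0;\pm1)=1/3$. Hence (4) fails for $\delta<1/6$. For a local variational inequality, the condition $\alpha\le1/(\gamma s)$ alone is not sufficient.

**Example 4.4 (Smallness of $\delta/\alpha$).** Let $x^\dagger=0$ and $\mathcal R(0)=w(0)=0$, and let $\mathcal R(x)=1$ and $w(x)=-x^{-2}$ for $x\ne0$. With $\varepsilon=1/2$ we have $V=\{0\}$, so (3) holds with $\Phi(t)=t$. For $y^\delta=\delta$ and $\alpha=\delta/2$, the minimizer is $x_\alpha^\delta=\delta$. Its error $1+\delta^{-2}$ exceeds the right-hand side $2+\delta$ of (4) for $\delta\le1/2$. How small $\delta$ has to be therefore depends on $\alpha$.

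**Example 4.5 (The constant in the parameter choice).** Let $X=Y=[0,1/e]$ and $x^\dagger=0$. Define $g(t)=t\log(e/t)$ on $X$, with $g(0)=0$, and continue $g$ affinely with slope $1$ beyond $1/e$. Put $\mathcal R=1-g$ and $w=-2g$ on $X$. Then $D^w(0;x)=g(x)\ge x$, and (3) holds globally with $\Phi=2g$, for which $\gamma=\infty$.

For $\alpha\le1$, the convex function $x+\alpha(1-g(x))$ has its minimum at $e^{-1/\alpha}$. For $\delta\le1/e$, the choice $\alpha=4\delta/\Phi(\delta)=2/\log(e/\delta)$ thus gives
$$D^w(0;x_\alpha^\delta)\ge\sqrt{\delta/e},$$
which is not $O(\Phi(\delta))$. The upper bound on $\alpha$ in Corollary 3.3(ii) cannot be relaxed by an arbitrary constant factor.

## 5. Conclusion

Once the index function is replaced by a chord, both error estimates of [6] and the a priori rate follow from the single line (8). Compactness is needed only to place the minimizers in the set where a local variational inequality is assumed. The examples show that this step requires the conditions stated in Theorem 3.2, and that the constants in the conjugate function and in the parameter choice cannot be left as originally formulated.
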